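# Two-Class Learning Vector Quantization Is Not Universally Bayes Consistent, With or Without the Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning Vector Quantization (LVQ) has long been expected to approach the Bayes error when a large codebook is trained to convergence, at least if its labels are corrected by majority vote. We show that this is false in general for two classes. For every $\varepsilon>0$ we construct a discrete planar distribution, linearly separable with positive margin, with unbounded support and finite moments up to any prescribed order. Euclidean LVQ is started at the first $k$ distinct observations, where its error tends to zero with $k$. For all large $k$ in an arithmetic progression, with probability at least $1-\varepsilon$, it converges to a stable equilibrium with error at least $1/2-\varepsilon$. This holds for all Robbins–Monro stepsizes in $(0,1]$, with fixed labels and with the majority vote. It extends to smooth densities if the initial prototypes are kept a small fixed distance apart. With the majority vote, the same failure occurs on a compactly supported discrete distribution for every Bregman divergence with a continuous positive definite Hessian, in every dimension at least two.

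*Keywords:* learning vector quantization, Bayes consistency, Bregman divergences, stochastic approximation

## 1. INTRODUCTION

Learning Vector Quantization (Kohonen, 1995) classifies a point by the label of its nearest prototype. Each training observation attracts the nearest prototype if their labels agree, and repels it otherwise. The method is online and easy to interpret. Its statistical justification is that, with enough prototypes, it should reproduce the Bayes classifier.

Baras and LaVigna (1991) analyzed LVQ as a stochastic approximation algorithm. They proposed relabeling each prototype by a majority vote in its cell, and argued that the error of the corrected algorithm approaches the Bayes error. Mavridis and Baras (2020) stated a corresponding result for Bregman divergences, assuming that the iterates are bounded and keep returning to the basin of a stable equilibrium. Both arguments appeal to the theory of partitioning rules (Devroye et al., 1996), which requires the *trained* cells to become fine.

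Untrained prototypes are well understood. Prototypes drawn from the data, left in place and labeled by majority vote give a universally consistent rule (Györfi and Weiss, 2021). For trained prototypes, there are detailed studies of small codebooks on Gaussian models (Biehl et al., 2007), and the variant LVQ2.1 is known to diverge (Sato and Yamada, 1996). These results do not decide whether two-class LVQ preserves the accuracy of a large, well-placed codebook.

We prove that it need not. The codebook size $k$ is fixed during each run, and the run is continued to convergence.

* For the Euclidean divergence, with fixed labels or with the majority vote, training can turn an error tending to $0$ into an error arbitrarily close to $1/2$, for arbitrarily large $k$ (Theorem 1). The classes are linearly separable with positive margin, and the support is unbounded. The distribution is discrete or, under a spaced initialization, has smooth class densities.
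* With the majority vote, the same happens on a compactly supported discrete distribution, for every Bregman divergence with a continuous positive definite Hessian in dimension at least two (Theorem 2).

In both cases the iterates converge to an exponentially stable equilibrium, every prototype is in use, and every label is the strict majority of its cell. Such a classifier has error below $1/2$, so the loss is essentially the largest possible.

The cause is a cascade. A rare location without a prototype takes the prototype of a more frequent location, which then takes the prototype of the next one. The vacancy climbs a chain of growing masses until it reaches almost half of the probability. Chains of gadgets that trigger one another were used by Vattani (2011) to slow down $k$-means, and we borrow that general idea. There the distortion decreases, whereas our chain uses the repulsion in LVQ to increase it. The passage from the mean dynamics to the algorithm follows the o.d.e. method (Borkar, 2009; Benaïm et al., 2005), with estimates that are uniform in $k$.

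Section 2 fixes the setting. Sections 3 and 4 prove the two theorems. Section 5 gives a positive result and explains what the theorems leave open, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Learning Vector Quantization with Bregman Divergences

Let $S\subseteq\mathbb R^n$ be open and convex, and let $\phi\in C^2(S)$ have positive definite Hessian. Its Bregman divergence is
$$d_\phi(x,\mu)=\phi(x)-\phi(\mu)-\langle\nabla\phi(\mu),x-\mu\rangle ,$$
so that $-\nabla_\mu d_\phi(x,\mu)=\nabla^2\phi(\mu)(x-\mu)$. The *Euclidean* case is $S=\mathbb R^n$, $\phi(x)=|x|^2/2$.

Let $(X,Y)\in S\times\{-1,1\}$, and let $(X_t,Y_t)_{t\ge1}$ be independent copies. A codebook consists of prototypes $\mu_1,\dots,\mu_k$ with labels $c_h\in\{-1,1\}$. The cell $S_h$ is the set of $x$ for which $h$ is the first minimizer of $d_\phi(x,\mu_h)$. The classification error is
$$J_B=\sum_h\mathbb P[X\in S_h,\ Y\ne c_h].$$

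**Definition 1 (LVQ).** *The algorithm is*
$$\mu_h^{t+1}=\mu_h^t+\alpha(t)\,\mathbb 1_{[X_{t+1}\in S_h^t]}\,c_h^tY_{t+1}\,\nabla^2\phi(\mu_h^t)(X_{t+1}-\mu_h^t),\tag{1}$$
*with deterministic stepsizes satisfying*
$$0<\alpha(t)\le1,\qquad \sum_t\alpha(t)=\infty,\qquad\sum_t\alpha(t)^2<\infty,\tag{2}$$
*and with one of two label rules:*

* *(F) The labels are fixed.*
* *(V) The label $c_h^t$ is the majority class of those of $X_1,\dots,X_t$ that lie in $S_h^t$. A tied or empty vote keeps the previous label.*

*A run that leaves $S$ is stopped.*

**Definition 2 (Initialization).** *Let $\eta\ge0$. Scan a separate i.i.d. sample, and keep each observation that is more than $2\eta$ away from those already kept. The $\eta$-initialization consists of the first $k$ observations kept, with their labels.*

For $\eta=0$ these are the first $k$ distinct observations. For $\eta>0$ this is the leader algorithm (Hartigan, 1975).

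**Problem 1.** *Suppose that the initial error tends to the Bayes error as $k\to\infty$. Does the same hold for the error after training?*

The failure that we exhibit is of the following kind.

**Definition 3.** *A run is $\varepsilon$-trapped if:*

1. *the labels are eventually constant, and $\mu^t$ converges to an exponentially stable equilibrium $\mu^*$ of the mean o.d.e.;*
2. *every cell of $\mu^*$ has positive probability and a strict majority of its own label;*
3. *$J_B\ge1/2-\varepsilon$ at $\mu^*$ and at all sufficiently large times.*

### 2.2 Stochastic Approximation

For given labels, the mean o.d.e. is $\dot\mu=\theta(\mu)$, where
$$\theta_h(\mu)=c_h\nabla^2\phi(\mu_h)\,\mathbb E\big[\mathbb 1_{[X\in S_h]}Y(X-\mu_h)\big].$$
If the *signed mass* $M_h=c_h\mathbb E[\mathbb 1_{[X\in S_h]}Y]$ is positive, then
$$\theta_h(\mu)=M_h\nabla^2\phi(\mu_h)(\bar x_h-\mu_h),\qquad \bar x_h=\frac{\mathbb E[\mathbb 1_{[X\in S_h]}YX]}{\mathbb E[\mathbb 1_{[X\in S_h]}Y]}.\tag{3}$$
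We call $\bar x_h$ the *signed centroid*. The next lemma controls a prototype while the data in its cell do not change.

**Lemma 1.** *Let $\Gamma$ be symmetric with eigenvalues in $[g_-,g_+]\subset(0,\infty)$, let $0\le\beta_t\le1/g_+$, and put $C_1=1+(g_++1)/g_-$. Suppose that, on a time interval starting at $s$,*
$$u^{t+1}=u^t+\beta_t\big[\Gamma(\bar x-u^t)+e_t\big]+\xi^{t+1}-\xi^t,\qquad |e_t|\le\Delta,\quad|\xi^t-\xi^s|\le\Delta .$$
*Let $\bar u^t$ solve the recursion with $e=\xi=0$ and $\bar u^s=u^s$. Then $|\bar u^t-\bar x|$ is nonincreasing, and $|u^t-\bar u^t|\le C_1\Delta$.*

*If, in addition, the interval is infinite, $\sum\beta_t=\infty$, $\xi^t$ converges, and $|e_t|\le|u^t-\bar x|/(2C_1)$, then $u^t\to\bar x$.*

*Proof.* We have $\|\mathrm{Id}-\beta_t\Gamma\|\le1-\beta_tg_-$. Hence $f^t=u^t-\bar u^t-(\xi^t-\xi^s)$ satisfies
$$|f^{t+1}|\le(1-\beta_tg_-)|f^t|+\beta_t(g_++1)\Delta ,$$
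and the first part follows by induction. For the second, $R=\limsup|u^t-\bar x|$ is finite. Applying the first part from arbitrarily late times gives $R\le R/2$. □

## 3. INCONSISTENCY ON LINEARLY SEPARABLE DATA

In this section the divergence is Euclidean and $n\ge2$. Points are written in their first two coordinates, called horizontal and vertical, and the other coordinates are zero.

### 3.1 The Distribution

Fix $\varepsilon\in(0,1/2)$ and $q\ge2$. We choose four parameters in this order: a large integer $p$, a small $\bar a\le\varepsilon/200$, a small $\gamma$, and a small $\delta$. Put
$$K=(3/2)^p,\qquad\sigma=\frac{\bar a}{10K},\qquad\rho=1+5\sigma .$$
We require
$$\rho^q<3/2,\qquad e^{-1/(7\bar a)}\le\sigma/8,\qquad 0<\delta\le\gamma\le\sigma/4 .$$
Note that $\rho^p\le2$. Constants $C$ may depend on $\varepsilon,p,\bar a$, but not on $\delta$, the codebook size, or the stepsizes.

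For $j\ge0$ define
$$L_j=\rho^j,\quad z_j=L_1+\dots+L_j,\quad m_j=K^{-\lceil j/p\rceil},\quad a_j=\bar a\,(2/3)^jK^{\lceil j/p\rceil-1}L_j .$$
Then
$$10\sigma L_j\le a_j\le\bar aL_j,\qquad m_{j-1}a_{j-1}=\frac{3}{2\rho}\,m_ja_j.\tag{4}$$
We place weights at the following points, for $j\ge0$ and $i\ge1$.

| Point | Class | Weight |
|---|---|---|
| $B_j=(z_j,0)$ | $-1$ | $m_j$ |
| $A_j=(z_j,a_j)$ | $+1$ | $(1+\delta)m_j$ if $j\ge1$; $\ 1+\varepsilon$ if $j=0$ |
| $G_i=(z_{ip+2},-\tfrac32L_{ip+2})$ | $-1$ | $K^{-i}$ |
| $E_i=(z_{ip-1},-\tfrac32L_{ip-1})$ | $-1$ | $K^{-i-1}$ |

The total weight is $Z=2+\varepsilon+O(p/K)\le2+2\varepsilon$, and probabilities are weights divided by $Z$.

Let $\eta\in\{0,\delta\}$. If $\eta=0$, the points are atoms. If $\eta=\delta$, each is replaced by a smooth radial density on the ball of radius $\eta$ around it. In both cases we speak of *clouds*, and name them by their centers.

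The hyperplane at height $a_0/2$ separates the classes with positive margin. Say that a cloud has *rank* $i$ if its weight lies in $[K^{-i},2K^{-i}]$. There are at most $2p+2$ clouds of rank $i$, all within $C\rho^{ip}$ of the origin. Hence $\mathbb E|X|^q<\infty$.

The $\eta$-initialization puts one prototype in each of $k$ clouds, and classifies these clouds correctly. Every cloud is eventually included, so the initial error tends to zero almost surely.

For $b\ge1$ there are
$$k_b=1+(2p+2)b$$
clouds of rank at most $b$. Consider the first $\lceil K^{b+1/2}\rceil$ observations of the initializing sample. The probability that they miss one of these clouds, or hit any other cloud, is at most
$$(2p+2)\sum_{i\ge0}\exp\big(-K^{i+1/2}/3\big)+O\big(p/\sqrt K\big)\le\varepsilon/2\tag{5}$$
for large $p$, uniformly in $b$. From now on $k=k_b$, and we assume that the initial prototypes occupy exactly the clouds of rank at most $b$.

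Put $N=bp$. For $j\le N$, let $v_j$ and $w_j$ be the prototypes that start in $B_j$ and $A_j$. Let $g$ be the one that starts in $G_b$. A prototype whose initial cloud is centered at abscissa $z_j$ has *scale* $\ell=L_j$.

The *tail* is the union of the clouds of rank above $b$, other than $E_b$, $A_{N+1}$ and $B_{N+1}$. Its part of rank $b+i$ has weight $O(pK^{-b-i})$ and lies within $O(ip2^i)L_{N+2}$ of $G_b$, with absolute implied constants. For large $p$, a cell containing exactly $G_b$ and the tail therefore has a strict majority of class $-1$, and its signed centroid satisfies
$$|\bar x-G_b|=O(p^2/K)L_{N+2}\le L_{N+2}/1000.\tag{6}$$

### 3.2 The Mean Dynamics of One Stage

The cascade runs through stages $j=N,N-1,\dots,1$. In stage $j$, the prototype $v_{j-1}$ leaves $B_{j-1}$ for the target $T_j$, where $T_N=E_b$ and $T_j=B_j$ for $j<N$. The abandoned cloud $B_{j-1}$ passes to $w_{j-1}$ and pushes it upward. The *active* prototypes are $v_{j-1}$, $w_{j-1}$ and, if $j<N$, $w_j$.

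Write $(m',a')=(m_{j-1},a_{j-1})$. For $j<N$ put $(L,m,a)=(L_j,m_j,a_j)$. For $j=N$ put $(L,m,a)=(\frac32L_{N-1},m_{N+1},\bar aL_{N-1})$, so that $m'a'=\frac32ma$. In every case,
$$m\le m',\qquad m'a'\le1.6\,ma,\qquad a\le\bar aL\le L/100.\tag{7}$$

Let $r$ and $y$ be the heights of $w_j$ and $w_{j-1}$, and let $s$ be the displacement of $v_{j-1}$ toward $T_j$. Let $I$ be the fraction of $T_j$ won by $v_{j-1}$, and $I'$ the fraction of $B_{j-1}$ won by $w_{j-1}$. For $\delta=0$, in the time $\tau=Z^{-1}\sum\alpha(t)$, the mean dynamics are
$$\begin{aligned}
\dot r&=ma-Imr, & r(0)&=L/2,\\
\dot s&=Im(L-s)-(1-I')m's, & s(0)&=0,\\
\dot y&=m'a'-(1-I')m'y-\varepsilon'm'(y-a'), & y(0)&=a'.
\end{aligned}\tag{8}$$
Here $\varepsilon'=\varepsilon$ if $j=1$, and $\varepsilon'=0$ otherwise.

A solution is a Lipschitz path that satisfies (8) almost everywhere, for some measurable $I,I'\in[0,1]$ such that:

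* $I=1$ when $r>L-s$, and $I=0$ when $r<L-s$;
* $I'=1$ when $s>y$, and $I'=0$ when $s<y$.

In stage $N$ there is no variable $r$, and $I\equiv1$.

**Lemma 2.** *There is a time $\tau_2$ such that (8) has exactly one solution on $[0,\tau_2]$. It satisfies*
$$a\le r\le L,\quad r-a<L-s,\quad0\le s<L,\quad a'\le y\le\max(a',s),\quad y\le0.6L.\tag{9}$$
*If $j>1$, then $y(\tau_2)=0.6L$, and*
$$\max(L-s,\ r-a)\le Le^{-1/(7\bar a)}\tag{10}$$
*whenever $y\ge L/4$. If $j=1$, then $y\le L/100$ throughout, and (10) holds at $\tau_2$.*

*Proof.* In stage $N$, the statements about $r$ and about $\lambda$ below are omitted. Put $\lambda=r+s-L$. Since $I\lambda=\max(\lambda,0)$,
$$\dot\lambda=ma-m\max(\lambda,0)-(1-I')m's.\tag{11}$$

While $\lambda<0$, we have $s=0$ and $y=a'$, and $r$ rises at speed $ma$ until it reaches $L$. Take that moment as the origin of time. By (11), $\lambda>0$ immediately afterward, whatever values $I$ takes.

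As long as $\lambda>0$ and $s<a'$, we have $I=1$, $I'=0$ and $y=a'$. By (7),
$$0.96\,mL\le mL-2m'a'\le\dot s\le mL .$$
This phase therefore lasts at most $a'/(0.96mL)$, and $e^{m\tau}\le1.02$ during it. By (11),
$$e^{m\tau}\lambda(\tau)=\int_0^\tau e^{mu}\big(ma-m's(u)\big)\,du\ \ge\ \tau\Big(ma-\frac{1.02\,m'a'}{1.92}\Big)\ \ge\ 0.1\,ma\tau .$$
So $\lambda$ stays positive until the time $\tau_1$ at which $s=a'$.

Near $\tau_1$, the derivative of $s-y$ is positive for every value of $I'$. Hence $I=I'=1$ just after $\tau_1$. As long as this persists, (11) keeps $\lambda$ positive, $L-s$ and $r-a$ decay at rate $m$, and
$$a'\le y\le\hat y:=a'+m'a'(\tau-\tau_1),$$
with $y=\hat y$ if $j>1$.

Let $\tau_2$ be the time at which $\hat y=0.6L$. If $\hat y\ge L/4$, then (7) gives $m(\tau-\tau_1)\ge1/(7\bar a)$, which proves (10). The function $L-(L-a')e^{-m(\tau-\tau_1)}-\hat y$ is concave, vanishes at $\tau_1$, and is positive at $\tau_2$. Thus $s>y$ on $(\tau_1,\tau_2]$, and no further switch occurs.

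Finally, (11) gives $\lambda<a$. For $j=1$ we have $y\le a'(1+1/\varepsilon)\le L/100$. □

The prototype $v_{j-1}$ thus overcomes a restoring force $m'a'$ that exceeds the driving force $ma$. It does so by using the lead gained early in the race. This is why the vacancy can climb toward heavier clouds.

### 3.3 The Cells

We add a final stage $0$, which lasts forever. A configuration is *admissible for stage $j$* if the following hold, where $\ell$ is the scale of the prototype concerned.

* (a) If $j\ge1$, the active prototypes are within $\gamma\ell$ of their positions at some common time in the solution of Lemma 2. If $j=0$, then $|w_0-B_0|\le1/10$.
* (b) For $j<i\le N$, $v_{i-1}$ is within $\sigma\ell$ of $T_i$. For $j<i<N$, $w_i$ is within $\sigma\ell$ of $A_i$.
* (c) For some $\vartheta\in[0,\frac1{K+1}]$, the prototypes $v_N$ and $w_N$ are within $\gamma\ell$ of $(1-\vartheta)B_N+\vartheta B_{N+1}$ and $(1-\vartheta)A_N+\vartheta A_{N+1}$, respectively.
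* (d) The prototype $g$ is within $\ell/100$ of $G_b$.
* (e) Every other prototype lies in its initial cloud.

**Lemma 3.** *If $\gamma$ is small enough, independently of $b$, then the clouds are assigned as follows in every configuration admissible for stage $j$.*

* *For $j\ge1$, $B_{j-1}$ lies in the union of the cells of $v_{j-1}$ and $w_{j-1}$.*
* *For $1\le j<N$, $B_j$ lies in the union of the cells of $v_{j-1}$ and $w_j$. In stage $N$, $E_b$ belongs to $v_{N-1}$. In stage $0$, $B_0$ belongs to $w_0$.*
* *$A_i$ belongs to $w_i$ for $i\le N$, and $T_i$ belongs to $v_{i-1}$ for $j<i\le N$.*
* *$B_N$ and $B_{N+1}$ belong to $v_N$, $A_{N+1}$ belongs to $w_N$, and the tail belongs to $g$.*
* *Every remaining cloud belongs to the prototype that started in it.*

*Proof.* We check strict inequalities for $\gamma=\eta=0$. Outside the tail, each margin is at least a fixed multiple of the local scale, because the rescaled geometry repeats with period $p$. In the tail, the margin is computed below. The assignments therefore persist for small $\gamma\ge\eta$.

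*The clouds $B_j$ and $A_j$, for $1\le j<N$.* Their distances to $w_j$ are $r\le L$ and $r-a<L$. The prototypes resting at abscissa $z_{j+1}$ or beyond are at distance at least $\rho(1-\sigma)L>L$. Those at the clouds $E_i$ or $G_i$ are also farther than $L$. So are $w_{j-1}$, which has positive height, and the prototypes to its left. Finally, (9) gives $|v_{j-1}-A_j|>L-s>r-a$.

*The clouds $B_{j-1}$ and $A_{j-1}$.* They are within $0.6L\le0.9L_{j-1}$ of $w_{j-1}$. Every other prototype except $v_{j-1}$ is at least $L_{j-1}$ away. Also $|v_{j-1}-A_{j-1}|\ge\max(a',s)>y-a'$.

*The cloud $E_b$ in stage $N$.* It is within $L$ of $v_{N-1}$, and at least $L+a'$ from every other prototype.

*The clouds with indices $N$ and $N+1$.* The prototypes $v_N$ and $w_N$ have the same abscissa. By (4), their heights are $0$ and at most $(1+2\rho/3)a_N<1.7a_N$. Their bisector is therefore horizontal and passes below $A_N$ and $A_{N+1}$. Each of the four clouds is nearer to this pair than to any other prototype.

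*The tail.* Take $B_{N+2}$ as origin and $L_{N+2}$ as unit. A center in the tail is $P=(x_1,x_2)$, with $x_1\ge0$ and with $x_2$ within $0.02(1+x_1)$ of $0$ or of $-3/2$. Any prototype $u\ne g$ has $u_1\le-1.9$ and $|u_2|\le1.6$. Hence
$$|P-u|^2-|P-G_b|^2\ge3.8x_1+3.61-2.25-0.13(1+x_1).$$
Replacing $G_b$ by $g$ costs at most $0.04(1+x_1)$, which leaves a margin of at least $1+x_1$.

In stage $0$, $w_0$ is the only prototype within $1/2$ of $A_0$ or $B_0$. The cloud $G_b$ belongs to $g$ by (d). Each remaining cloud has its designated prototype within $\sigma\ell$, while by (4) all others are more than $5\sigma\ell$ away. □

### 3.4 The Stochastic Algorithm

With probability $1-O(bK^{-b})$, none of the first $b$ training observations has rank above $b$. Each of them then moves the prototype of its own cloud within that cloud, and no label changes. On this event, the configuration at time $b$ is admissible for stage $N$, and we start that stage there.

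A stage $j\ge2$ ends when the height of $w_{j-1}$ first reaches $L_{j-1}/2$. Stage $1$ ends at the last step before its elapsed time exceeds $\tau_2$. Let $T$ be the first time at which the configuration is not admissible for the current stage.

Compute $\theta$ with the initial labels, and define
$$\xi_h^t=\mu_h^t-\mu_h^b-\sum_{u=b}^{t-1}\alpha(u)\theta_h(\mu^u),\qquad b\le t\le T .$$

**Lemma 4.** *Under either label rule, with probability tending to one as $b\to\infty$,*
$$|\xi_h^t|\le\delta\ell_h\quad\text{for all }h\text{ and all }b\le t\le T.\tag{12}$$
*Almost surely on $\{T=\infty\}$, each $\xi_h^t$ converges and the labels eventually equal the initial labels.*

*Proof.* Let $\pi_h$ be the probability of the initial cloud of prototype $h$, and put $\omega_b^2=\sum_{t\ge b}\alpha(t)^2$. By Lemma 3 and the tail estimate preceding (6), admissible configurations satisfy
$$\mathbb E\big[\mathbb 1_{[X\in S_h]}|X-\mu_h|^i\big]\le C\pi_h\ell_h^i,\qquad i=1,2.\tag{13}$$
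Under (F), $\xi_h$ stopped at $T$ is an $L^2$-bounded martingale. By Doob's inequality, its norm ever exceeds $\delta\ell_h/2$ with probability at most $C\pi_h\omega_b^2/\delta^2$.

Under (V), $\xi_h$ is such a martingale plus the corrections due to wrong labels. Only $g$ and the $w_j$ with $j<N$ can have both classes in their cells. Their labels are right whenever their initial cloud has received more observations than the tail, respectively than $B_j$.

By Chernoff's bound, this fails at time $t$ with probability at most $e^{-c\pi_ht}$, where $c>0$ depends on $\delta$ but not on $h$ or $b$. By (13) and the Cauchy–Schwarz inequality, the expected total size of the corrections is at most
$$C\pi_h\ell_h\sum_{t\ge b}\alpha(t)e^{-c\pi_ht}\le C\ell_h\,\omega_b\sqrt{\pi_h/c}.$$
Apply Markov's inequality and sum over $h$. Since $\sum_h\sqrt{\pi_h}\le C$ and $\omega_b\to0$, (12) follows. The last statement follows from martingale convergence and the Borel–Cantelli lemma. □

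**Lemma 5.** *If $\delta$ is small enough, independently of $b$ and of the stepsizes, then (12) and $\sup_{t\ge b}\alpha(t)\le\delta$ imply that $T=\infty$ and that stage $0$ is reached.*

*Proof.* We show that (a)–(e) hold at every finite time $t\le T$. Lemma 3 applies at all times before $T$.

*Inactive prototypes.* Condition (e) holds because clouds are convex. The other inactive prototypes have fixed data in their cells, so Lemma 1 applies with $\Gamma=\mathrm{Id}$, $\beta_t=\alpha(t)M_h$ and $\Delta=2\delta\ell_h$. With (6), this gives (d). It also gives (b), provided that each prototype is within $\sigma\ell/2$ of its target when it ceases to be active.

The signed centroids of $v_N$ and $w_N$ are the points in (c) with $\vartheta=1/(K+1)$. Their signed masses are $M$ and $(1+\delta)M$ for some $M$. By telescoping, the products $\prod(1-\alpha(t)M)$ and $\prod(1-\alpha(t)(1+\delta)M)$ differ by at most $\delta$. Lemma 1 therefore gives (c).

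*Active prototypes.* We claim that, for any fixed $C_0$ and all small $\delta$, active prototypes that begin a stage within $C_0\delta\ell$ of the initial point of (8) stay within $\gamma\ell/2$ of its solution. This holds up to the earliest of $T$, the end of the stage, and elapsed time $\tau_2$.

Suppose not. Measure lengths in units of $L$ and time in units of $1/m$. There are then only finitely many different systems (8). So there are counterexamples with $\delta\to0$ and a common system. Stop each when it first reaches distance $\gamma\ell/2$.

The drifts are bounded, while the errors (12) and the step lengths tend to zero. Along a subsequence, the stopping times converge, the interpolated paths converge uniformly, and the fractions $I,I'$ converge weak-$*$ in $L^\infty$.

By Lemma 3, the drift is affine in $(I,I')$ up to $O(\delta)$. In the limit, the coordinates transverse to the prescribed lines of motion solve homogeneous linear equations with zero initial values, and so vanish. The remaining coordinates solve (8). The constraints on $I,I'$ pass to the limit because they concern strict inequalities. The limit differs from the solution of Lemma 2 at the limiting stopping time, contradicting uniqueness. This proves the claim.

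*Passing to the next stage.* By the claim and Lemma 2, a stage $j\ge2$ ends before $\tau_2$, at a time when (10) holds for the solution of (8). Then $v_{j-1}$ and, if $j<N$, $w_j$ are within $\sigma\ell/2$ of their targets, as required for (b).

The height of $w_{j-1}$ overshoots $L_{j-1}/2$ by at most one step, hence by at most $C\delta\ell$. Its transverse offset $u$ starts with $|u|\le\eta$, and has drift of size at most $C(|u|+\delta)$ in rescaled units. Gronwall's inequality and (12) bound this offset by $C\delta\ell$. These constants do not depend on $C_0$. The two newly active prototypes are still in their initial clouds. Thus one choice of $C_0$ serves for all stages, and errors do not accumulate.

At the end of stage $1$, $v_0$ and $w_1$ are likewise within $\sigma\ell/2$ of their targets. Both $w_0$ and the signed centroid of $A_0\cup B_0$ are within $1/50$ of $B_0$. Lemma 1 then preserves (a) in stage $0$. □

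By Lemmas 4 and 5, with probability tending to one the run reaches stage $0$ and remains admissible. The assignment of clouds is then constant, and every signed mass is positive. By Lemma 1, each prototype converges to its signed centroid.

The margins in Lemma 3 keep the assignment constant near the limit, so (3) shows that the limit is exponentially stable. The cloud $B_0$ is misclassified, and hence
$$J_B\ge1/Z\ge1/2-\varepsilon .$$
Together with (5), this proves the first main result.

**Theorem 1.** *Let $n\ge2$, $\varepsilon\in(0,1/2)$ and $q\ge2$. There are a discrete distribution on $\mathbb R^n\times\{-1,1\}$, linearly separable with positive margin and with $\mathbb E|X|^q<\infty$, and an arithmetic progression $(k_b)$, such that Euclidean LVQ started at the first $k$ distinct observations has the following properties.*

1. *The initial error tends to the Bayes error $0$ almost surely as $k\to\infty$.*
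2. *For every stepsize sequence (2), for both label rules (F) and (V), and for all large $b$, the run with $k=k_b$ is $\varepsilon$-trapped with probability at least $1-\varepsilon$.*

*The same holds for a distribution with $C^\infty$ class densities, under the $\eta$-initialization with a suitable fixed $\eta>0$.*

## 4. INCONSISTENCY WITH BREGMAN DIVERGENCES

In Section 3 the spacings grow along the chain, so that a vacant cloud takes the prototype of its predecessor and not of its successor. The majority vote allows a second arrangement, in which the spacings shrink. That chain fits in an arbitrarily small ball, where every Bregman divergence is nearly quadratic.

### 4.1 A Bounded Chain

Keep the formulas for $K,\sigma,L_j,m_j,a_j$ and all the weights, but take $\rho=1-5\sigma$ and $\eta=0$. Put $z_0=0$, $z_j=z_{j-1}+a_{j-1}+L_j$, and
$$B_j=(z_j,0),\qquad A_j=(z_j+a_j,0),\qquad E_i=A_{ip-1}-(0,\tfrac32L_{ip-1}).$$
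Define $G_i$ as before. Give $A_j$ the class $(-1)^j$, $B_j$ the opposite class, and $E_i$ the class of $A_{ip-1}$. The support is bounded, the Bayes error is zero, and (4)–(7) still hold.

Now let $v_j$ be the prototype that starts at $A_j$, and $w_j$ the one that starts at $B_j$. In stage $j$, the prototype $v_{j-1}$ travels from $A_{j-1}$ to $T_j$, which has the same class. The prototype $w_{j-1}$ inherits $A_{j-1}$, is relabeled by the vote, and is pushed to the right.

Fix $x_0\in S$, and let $\Gamma=\nabla^2\phi(x_0)$, written in an orthonormal eigenbasis with eigenvalues $g_1\le g_2\le\cdots\le g_n$. Map the construction into $S$ by
$$u\mapsto x_0+\beta\,\Gamma^{-1/2}u .$$
Fix a ball, in the coordinates $u$, that contains the $10$-neighborhood of the construction. Choose $\beta>0$ last, so small that the image of this ball lies in $S$ and, on this ball:

* $\sqrt{2d_\phi}/\beta$ is within a factor $1\pm\delta$ of the Euclidean distance;
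* the matrix multiplying $X-\mu_h$ in (1), expressed in the coordinates $u$, is within $\delta$ of $\Gamma$.

We work in the coordinates $u$ and multiply time by $g_1$. Constants may now depend on $\Gamma$. The field $\theta$ is computed with the true majority label of each cell.

### 4.2 The Cascade

We go through Lemmas 2–5 for this arrangement.

*The mean dynamics.* Let $r$ and $y$ be the displacements of $w_j$ and $w_{j-1}$ to the right of $B_j$ and $B_{j-1}$. Let $I'$ be the fraction of $A_{j-1}$ won by $w_{j-1}$, so that $I'$ is determined by the sign of $s-|y-a'|$. The first two equations of (8) are unchanged, except that $\dot s$ is multiplied by $g_2/g_1\ge1$ in stage $N$. The third becomes
$$\dot y=I'\big(m'a'-\varepsilon'm'(y-a')\big)-(1-I')m'y,\qquad y(0)=0 .$$

Until $s=a'$ we have $y=0$, so the race in Lemma 2 is unchanged. Near $\tau_1$, the quantity $s-|y-a'|=s+y-a'$ has positive derivative for every $I'$. Afterward, while $I'=1$,
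$$0\le y\le\tfrac32m'a'(\tau-\tau_1),$$
with $y=m'a'(\tau-\tau_1)$ if $j>1$.

Define $\tau_2$ by $m'a'(\tau_2-\tau_1)=0.6L$. The concavity argument gives $s>\frac32m'a'(\tau-\tau_1)$ up to $\tau_2$. Hence $s>\max(a',y)\ge|y-a'|$ after $\tau_1$, and there is no further switch. Thus Lemma 2 holds, with $0\le y\le s$ in place of $a'\le y\le\max(a',s)$.

*The cells.* In (b), $w_i$ still rests near $A_i$. Replace (c) by the requirement that $w_N=B_N$ and that $v_N$ be within $\gamma\ell$ of the segment from $A_N$ to
$$A_N-\big(\tfrac{2\rho}{3}a_N,\,0\big).\tag{14}$$
The assignments of Lemma 3 change as follows. The shared cloud with index $j-1$ is $A_{j-1}$, while $B_{j-1}$ belongs to $w_{j-1}$. Clouds with smaller indices keep their initial prototypes. The cloud $B_N$ belongs to $w_N$, and $A_N,B_{N+1},A_{N+1}$ belong to $v_N$.

The comparisons that differ from Lemma 3 are these.

* For $1\le j<N$, we have $|B_{j+1}-B_j|=a+\rho L\ge L+5\sigma L$ and $|B_{j+1}-A_j|=L-5\sigma L$. Meanwhile $r\le L$ and $r-a\le L-10\sigma L$. So the prototype resting within $\sigma L$ of $B_{j+1}$ keeps that cloud, and wins neither $B_j$ nor $A_j$.
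* For $1\le j<N$, the prototype $v_{j-1}$ does not win $A_j$, because $r-a<L-s$. Since $y\le s$, the prototype $w_{j-1}$ is strictly to the left of $v_{j-1}$, and does not win $B_j$.
* In every stage $j\geq 1$, $|v_{j-1}-B_{j-1}|>s\ge y$. In stage $N$, $v_{N-1}$ is strictly nearer to $E_b$ than $w_{N-1}$ is, because $y=0$ when $s=0$.
* The prototype $v_N$ is within $\frac23a_N$ of $A_N$, and at least $\frac13a_N$ to the right of $w_N$.
* In the units used for the tail, a tail point has $0\le x_1\le C$ and $-\frac32\le x_2\le0$. It is within $x_1+1.51$ of $g$, and at least $x_1+1.9$ from all other prototypes.

All winning distances are at most $C$ times the local scale, and all margins are at least a fixed multiple of it. The assignments therefore survive small $\gamma$ and the factor $1\pm\delta$.

*The noise.* Before time $b$ no prototype moves, with probability tending to one. Estimate (13) is unchanged. The vote of $w_j$, for $j<N$, gives the true majority whenever $B_j$ has been observed and $A_j$ has been observed more often. The votes of $v_N$ and $g$ are right whenever their initial cloud has more observations than the rest of their cell. Each condition fails at time $t$ with probability at most $2e^{-c\pi_ht}$. All other prototypes only ever see their own class. Thus Lemma 4 holds, with true majority labels in place of initial labels.

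*The induction.* For large $b$, Lemma 1 applies with the matrix $\Gamma$ and with $|e_t|\le\delta|u^t-\bar x|\le C\delta\ell$. It gives (b) and (d) as before.

By (4), the signed centroid of the cell of $v_N$ is within $C\delta\ell$ of the point (14). The segment in the new condition (c) is parallel to an eigenvector of $\Gamma$, so Lemma 1 gives that condition too.

All prescribed motions of active prototypes are also along eigenvectors. The changes in the divergence and in the gain are $O(\delta)$. The compactness argument and the transverse estimate of Lemma 5 therefore apply, with displacement to the right in place of height.

In stage $0$ the prototypes converge by Lemma 1, and (3) gives exponential stability. The prototype $w_0$ holds $A_0$ and $B_0$ and carries the label of $A_0$, so $J_B\ge1/Z$. With (5), we arrive at the second main result.

**Theorem 2.** *Let $n\ge2$, let $S\subseteq\mathbb R^n$ be nonempty, open and convex, and let $\phi\in C^2(S)$ have positive definite Hessian. For every $\varepsilon\in(0,1/2)$ there are a discrete two-class distribution with compact support in $S$ and Bayes error zero, and an arithmetic progression $(k_b)$, such that LVQ started at the first $k$ distinct observations has the following properties.*

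1. *The initial error tends to zero almost surely as $k\to\infty$.*
2. *For every stepsize sequence (2) and all large $b$, the run with $k=k_b$ and the majority vote (V) is $\varepsilon$-trapped with probability at least $1-\varepsilon$.*

## 5. INITIALIZATION, SCOPE, AND IMPLICATIONS

Theorem 1 has a positive margin and unbounded support. Theorem 2 has compact support and no margin. For the Euclidean algorithm started at distinct observations, no counterexample can have both favorable properties.

**Proposition 1.** *Suppose that the two classes have disjoint compact supports, whose union is infinite. Start Euclidean LVQ at the first $k$ distinct observations, with either label rule and stepsizes (2). With probability tending to one as $k\to\infty$, its error is zero at all times.*

*Proof.* Let $3R$ be the distance between the supports. Call a codebook *safe* if every prototype is within $R$ of the support of its class, and every support point is within $R$ of a prototype. In a safe codebook, each cell contains only the class of its label. So the next update is an attraction, no label changes, and the first condition is preserved.

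Put $J(\mu)=\mathbb E\min_h|X-\mu_h|^2$. By compactness, all balls of radius $R/2$ centered in the support have probability at least some $c>0$. The second condition can therefore fail only if $J\ge cR^2/4$.

Bound the new distortion by keeping the old cells, as is usual for online $k$-means (Dasgupta et al., 2022). At safe times this gives
$$\mathbb E[J(\mu^{t+1})\mid\text{past}]\le J(\mu^t)-2\alpha(t)\sum_h|\theta_h(\mu^t)|^2+\alpha(t)^2J(\mu^t).$$
By the maximal inequality for nonnegative supermartingales, safety is ever lost with probability at most
$$\frac{4\,e^{\sum_t\alpha(t)^2}}{cR^2}\,\mathbb E J(\mu^0),$$
which tends to zero as $k\to\infty$. □

The theorems identify the step in the classical consistency argument that cannot hold in general. For the discrete distributions above, the distortion of the initial codebook tends to zero. The distortion of the limit does not, because one prototype serves both $A_0$ and $B_0$. Boundedness, convergence to a stable equilibrium, correct majority labels and a large codebook therefore do not imply that the trained cells are fine. Relabeling after training cannot help, since the labels are already the majorities.

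A condition such as $k^2\log t/t\to0$, used by Mavridis and Baras (2020), does not help either. It bounds the training time from below, while our error bound holds at all sufficiently large times.

The results have definite limits. The cascade is slow, because it starts at clouds whose probability is exponentially small in $k$. The theorems thus concern asymptotic guarantees, not short training runs. They do not cover algorithms that insert prototypes during training. The example with smooth densities relies on the spacing $\eta$, and the case of densities initialized at the first $k$ observations remains open. For general Bregman divergences we have treated only the majority vote.

## 6. CONCLUSION

Two-class LVQ trained to convergence is not universally Bayes consistent. In the Euclidean case it fails on linearly separable data with unbounded support, with or without the majority vote. With the vote, it fails on compactly supported discrete data for every Bregman divergence with a continuous positive definite Hessian, in dimension at least two. In these examples the algorithm starts from an almost perfect classifier and converges to one that is barely better than guessing. A consistency theorem for LVQ must therefore restrict the distribution, limit the training, or change how the codebook is initialized or maintained.
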